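# Quantized prescribed performance control with a conservative uncertainty bound: matching limits on the peak input for a class of strict-feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed performance controller that reads quantized states has to be tuned from an a priori bound on the nonlinearities, which may exceed their true size $\theta$ by a large factor $\Theta$. The resulting cost in peak input is determined, up to constants, for strict-feedback systems of order $n\ge2$ with bounded positive control coefficients and a weighted polynomial growth bound. Firstly, fix a uniform quantizer and a performance tube containing $k$ thresholds on each side. In the worst case, every causal controller exceeds the peak input needed with a correct bound by a factor of order $\Theta^{(n-1)/k}$. Any fixed positive hysteresis, up to a quarter of the step, raises this factor to $\Theta^{n/k}$. Secondly, a barrier-free switching controller with sufficiently fast sampling attains both orders. Thirdly, no tube can be guaranteed without an a priori bound. If the peak input may grow like $\theta^a$ with $a>n$, the optimal overshoot grows like $\log\log\theta$, and its leading constant is found.

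## I. Introduction

Prescribed performance control and funnel control keep the output of an uncertain system in a tube chosen in advance [2], [3]. With exact measurements they need no bound on the nonlinearities, because a barrier function raises the gain as the error approaches the boundary. A quantizer hides this approach. Stabilization under measurement errors and state quantization has been studied in [4]–[6]. Liu, Huang, Wen, Zhou and Huang [1] obtained a prescribed tube under quantization by replacing the barrier with gains computed from known bounding functions.

On the other hand, such gains follow the assumed bound, however mild the actual plant is. This is recognized in [1, Sec. IV], where, for exact measurements, several trial parameter sets are used before the safe one. It is left open how much of the conservatism can be removed, and whether it can be removed at all under quantization.

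The closest earlier work on conservative bounds is that of French [7] and of Sanei and French [8], who compare particular robust and adaptive designs. More recently, Dong, Guo and Berger [9] computed the least input that maintains a constraint for a scalar position–velocity plant with known uncertainty bounds. Ho [10] found the minimax state peak in a scalar adversarial adaptive control problem. These works do not treat quantized states, and we know of no earlier bound of the kind proved here.

Two difficulties arise. 1) A lower bound must cover controllers that probe the plant and time the threshold crossings exactly. 2) A matching controller must tell a weak drift from a strong one while the reading is constant, without applying a large input to the weak one. The contributions, all under Assumptions 1 and 2 below, are as follows.

1) An explicit family of $k+1$ time-invariant plants gives a lower bound on the peak input of every causal controller (Theorem 1).

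2) A switching controller with the nested, derivative-free structure of [1] attains this bound, also with uncertain control coefficients (Theorem 2). This determines the optimal overdesign factor in terms of the a priori bound, the tube, the step and the hysteresis (Theorem 3).

3) Any controller that copes with all bounded drifts suffers finite escape on some locally Lipschitz plant. The trade-off between overshoot and polynomial input growth is found up to an additive constant (Corollary 1).

Raising gains by switching goes back at least to Miller and Davison [11]. Discarding a parameter set only when the data refute it is the principle of unfalsified control [12], and geometric sequences of guesses are standard in competitive analysis [13].

## II. Lower bound with quantized states

### A. Problem statement and preliminaries

Let $n\ge2$, write $\bar x_i=(x_1,\dots,x_i)$, and consider
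$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u. \tag{1}$$

*Assumption 1:* The functions $f_i,g_i$ are continuous and satisfy
$$g_m\le g_i\le g_M,\qquad |f_i(\bar x_i)|\le\theta^i+L\sum_{j=2}^{i}|x_j|^{i/(j-1)}, \tag{2}$$
where $0<g_m\le1\le g_M$ and $L\ge0$ are known, and $\theta\ge1$ is unknown. The set of these plants is denoted by $\mathcal P(\theta)$.

*Assumption 2:* Each $x_i$ is read through a quantizer with step $0<l\le1$ and hysteresis $0\le h\le l/4$. Put $\delta=l/2+h$. The reading $q_i(t)\in l\mathbb Z$ keeps its value while
$$-\delta<x_i-q_i\le\delta, \tag{3}$$
and moves to the adjacent level when $x_i$ leaves this interval. Its initial value is any level satisfying (3). For $h=0$, $q_i$ is the unique level satisfying (3).

Thus $h=0$ gives a uniform quantizer and $h>0$ a hysteresis-uniform quantizer. Both types are admitted in [1].

Initial states satisfy $|x_i(0)|\le X$, with $X\ge1$ fixed. As in the controller of [1], the reference is $y_d(t)=\rho(t)q_1(0)$, where $\rho$ is Lipschitz, $0\le\rho\le1$ and $\rho(0)=1$. Let $Y$ be $X+1$ times the Lipschitz constant of $\rho$, so that $|\dot y_d|\le Y$.

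*Definition 1:* A *controller* is a map from reading signals to locally bounded measurable inputs, such that readings which agree on $[0,t]$ give inputs which agree on $[0,t]$. It is *complete* on $\mathcal P(\theta)$ if, for these plants, every closed-loop solution on an interval $[0,T]$, $T\ge0$, extends to $[0,\infty)$. In that case put
$$E(\theta)=\sup\|x_1-y_d\|_\infty,\qquad U(\theta)=\sup\|u\|_\infty,$$
where the suprema run over $\mathcal P(\theta)$, all initial conditions and all solutions.

When $\theta$ is known, the least peak input that keeps a tube of radius $p$ has order $\theta^n/p^{n-1}$ (Remark 4). This sets the normalization below.

***Minimal overdesign problem:*** Let $\delta<p\le1$, $\underline\theta\ge1$ and $\Theta=\bar\theta/\underline\theta\ge2$. Determine
$$\mathcal R=\inf\ \sup_{\underline\theta\le\theta\le\bar\theta}\frac{p^{n-1}U(\theta)}{\theta^n}, \tag{4}$$
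where the infimum runs over controllers that are complete on $\mathcal P(\bar\theta)$ and have $E(\bar\theta)\le p$.

Throughout, we write
$$\Psi(s)=s^{n-1}(1+hs),\qquad c_n=4^{1-n}/20.$$
Note that $\Psi(as)\le a^n\Psi(s)$ for $a\ge1$.

### B. Construction of the plants

Let $1\le\theta_0<\dots<\theta_k$ have ratios $\mu_j=\theta_{j+1}/\theta_j\ge2$. Fix $b_0$ and put $b_j=b_0+jl$. Let $F_j$ be the continuous function that equals $\theta_0$ on $(-\infty,b_0]$, rises linearly from $\theta_i$ to $\theta_{i+1}$ on $[b_i,b_i+l/\mu_i^2]$ for each $i<j$, and is constant on the remaining intervals. Define $P_j\in\mathcal P(\theta_j)$ by
$$\dot x_1=F_j(x_1)+x_2,\qquad \dot x_i=x_{i+1}\ \ (i\ge2),\qquad x(0)=(b_0,0,\dots,0). \tag{5}$$
Then $F_{j+1}=F_j$ on $(-\infty,b_j]$, and $F_j=\theta_j$ on $[b_j-3l/4,\infty)$. For $j<k$ put
$$T_j=\frac{4l}{\theta_{j+1}},\qquad W_j=\theta_j+\frac hl\theta_{j+1},\qquad u_j=\frac{W_j}{20T_j^{n-1}}=c_n\theta_j^n\Psi(\mu_j/l). \tag{6}$$

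*Lemma 1:* Suppose that under an input $u$ the output $\xi$ of $P_j$ first reaches $b_0,\dots,b_j$ at times $0=t_0<\dots<t_j$. Suppose that $t_{i+1}-t_i\le T_i$ and $|u|\le u_i$ on $[t_i,t_{i+1}]$ for $i<j$, and that $|u|\le u_j$ on $[t_j,t_j+T_j]$. Let $\xi^+$ be the output of $P_{j+1}$ under the same input. Then $\xi^+=\xi$ on $[0,t_j]$, and:

1) $\xi^+$ reaches $b_{j+1}$ at a time $t_{j+1}\le t_j+T_j$, with $\dot\xi^+>0$ on $[t_j,t_{j+1}]$.

2) $\dot\xi(t_j)>0$, and $b_j-2h<\xi\le\xi^+$ on $(t_j,t_{j+1}]$.

*Proof:* The outputs agree on $[0,t_j]$ because $F_j=F_{j+1}$ on $(-\infty,b_j]$. Both plants have
$$x_2(t)=\int_0^t\frac{(t-s)^{n-2}}{(n-2)!}u(s)\,ds.$$
Let $t\in[t_j,t_j+T_j]$ and $i<j$. Since $T_{i+1}\le T_i/2$, we have $t-t_i\le2T_i$. Hence $[t_i,t_{i+1}]$ contributes at most
$$u_i(2T_i)^{n-1}/(n-1)!\le W_i/10\le\theta_{i+1}/10.$$
These contributions sum to at most $\theta_j/5$. The interval $[t_j,t_j+s]$ contributes at most $W_js/(20T_j)$. Therefore
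$$|x_2(t_j+s)|\le\frac{\theta_j}4+\frac{h\theta_{j+1}}{20l}\,\frac{s}{T_j},\qquad 0\le s\le T_j. \tag{7}$$

For $s\le T_j/(2\mu_j)$, (7) gives $\dot\xi^+\ge\theta_j/2$. In this time $\xi^+$ advances by at least $l/\mu_j^2$, so it passes the ramp of $F_{j+1}$. Beyond the ramp, (7) gives $\dot\xi^+\ge\theta_{j+1}/2$, so $b_{j+1}$ is reached within a further $T_j/2$. This proves 1).

By (7), $\dot\xi(t_j)\ge3\theta_j/4$. As long as $\xi\ge b_j-3l/4$, integration of (7) gives
$$\xi(t_j+s)\ge b_j+\tfrac34\theta_js-h/10.$$
Since $h/10<3l/4$, this estimate persists up to $s=T_j$. It gives $\xi>b_j-2h$ for $s>0$. Finally, $F_j(\xi)\le\theta_j\le F_{j+1}(\xi^+)$ gives $\xi\le\xi^+$. ∎

### C. Main results

***Theorem 1:*** Under Assumptions 1 and 2, let $1\le\theta_0<\dots<\theta_k$ have ratios $\mu_j\ge2$. Every controller that is complete on $\mathcal P(\theta_k)$ has the following properties.

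1) If $E(\theta_k)\le\delta+kl$, then
$$U(\theta_j)>c_n\theta_j^n\,\Psi(\mu_j/l)\quad\text{for some }j<k. \tag{8}$$

2) If all $\mu_j=2$ and $E(\theta_k)\le p$, then $U(\theta_j)>\frac12c_n\theta_j^n(k/p)^{n-1}$ for some $j\le k$.

*Proof:* 1) Take $b_0=\delta$ and $q_1(0)=0$, so that $y_d=0$. Suppose that $U(\theta_j)\le u_j$ for all $j<k$. We construct by induction a closed-loop solution of $P_j$ on $[0,t_j]$ that meets the hypotheses of Lemma 1 up to time $t_j$ and has $q_1(t_j)=jl$. For $j=0$ this is the initial condition.

Given such a solution with $j<k$, extend it by completeness. Its input is bounded by $u_j$, so Lemma 1 applies. Both $\xi$ and $\xi^+$ exceed $b_j$ immediately after $t_j$, and both readings become $(j+1)l$. By (3), this reading is kept on $(b_j-2h,b_{j+1}]$, and both outputs stay in this interval until $t_{j+1}$.

The states $x_2,\dots,x_n$ of the two plants coincide. Thus all readings agree on $[0,t_{j+1}]$. By causality, the trajectory of $P_{j+1}$ is a closed-loop solution on that interval, which completes the induction.

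For $j=k$ we get $x_1(t_k)=\delta+kl$ and $\dot x_1(t_k)>0$. Since $\dot x_1$ is continuous, every extension exceeds $\delta+kl$, a contradiction.

2) Lemma 1 does not involve the sensor. Use it with $b_0=0$ and with $(l,h)$ replaced by $(p/k,0)$. Then $y_d=0$ and $u_j=\frac12c_n\theta_{j+1}^n(k/p)^{n-1}$. Suppose that $U(\theta_{j+1})\le u_j$ for all $j<k$. A closed-loop solution of $P_j$ on $[0,t_j]$ is also one of $P_{j+1}$. Extend it as a solution of $P_{j+1}$ and apply part 1) of Lemma 1. After $k$ steps, $x_1$ reaches $p$ with positive derivative, a contradiction. ∎

*Remark 1:* The proof is unchanged if $x_2,\dots,x_n$ are measured exactly, or if the plant class is any class containing the plants (5). It also applies to Filippov solutions of static quantized laws, such as that of [1] with $h=0$. Indeed, on $(t_j,t_{j+1})$ the two compared outputs lie in the interior of the same cell.

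## III. A matching controller

The controller of this section uses only the following consequences of Assumption 2:
$$|q_i-x_i|\le\delta,\qquad q_1(t)-q_1(0)\in l\mathbb Z. \tag{9}$$

### A. Controller design

The inner loop rests on a standard quadratic stabilization argument (compare [14]). Below, $|\cdot|$ is the maximum norm. Given gains $\gamma_2,\dots,\gamma_n$ and a vector $\zeta=(\zeta_2,\dots,\zeta_n)$, put
$$z_2=\zeta_2,\qquad z_{i+1}=\zeta_{i+1}+\gamma_iz_i,\qquad H(\zeta)=-\gamma_nz_n.$$

*Lemma 2:* There are $\gamma_i>0$ and $K\ge1$, depending only on $n,g_m,g_M$, such that $|H(\zeta)|\le K|\zeta|$ and the following holds. Let $g_i(s)\in[g_m,g_M]$ be measurable, and let
$$\zeta_i'=g_i\zeta_{i+1}+\varphi_i\quad(2\le i\le n),\qquad \zeta_{n+1}=H(\zeta+\nu),$$
with $|\varphi|,|\nu|\le\bar\varphi$. Then $|\zeta(s)|\le Ke^{-s}|\zeta(0)|+K\bar\varphi$.

*Proof:* First let $\varphi=\nu=0$. Then $z_{n+1}=0$ and $z_i'=g_i(z_{i+1}-\gamma_iz_i)+\gamma_{i-1}z_{i-1}'$, the last term being absent for $i=2$. That term is a linear combination of $z_2,\dots,z_i$, with coefficients bounded in terms of $g_M,\gamma_2,\dots,\gamma_{i-1}$. In the Euclidean norm,
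$$\tfrac12(\|z\|^2)'\le\sum_{i=2}^n\big(-g_m\gamma_iz_i^2+C_i|z_i|\,\|z\|\big),$$
where $C_i$ does not depend on $\gamma_i,\dots,\gamma_n$. Choose $g_m\gamma_i=C_i^2/4+n$ successively. By Young's inequality the right side is at most $-\|z\|^2$. The perturbations add at most a constant times $\bar\varphi\|z\|$. Integration and equivalence of norms give the claim. ∎

*Constants.* Fix $\varepsilon\in(0,1]$ and put
$$\eta=\frac\varepsilon8,\quad \Lambda=8K,\quad N=\frac{24Kg_M}{g_m},\quad Q=12Kg_MN,\quad A=\frac{32}\eta\big(K\Lambda^2+g_M+X+Y\big).$$
Choose $B$ so large that $\beta=4A/(g_mB)$ satisfies
$$2Q\beta\le\eta,\qquad 80K^2nL\,(5K\beta)^{1/(n-1)}\le1. \tag{10}$$
In particular, $B\ge1$ and $5K\beta\le1$.

*Parameter sets.* Let $1\le\theta_0<\dots<\theta_k$ have nondecreasing ratios $\mu_j\ge\Lambda$. For $j<k$ put
$$w_j=\max\{\theta_j,\ h\theta_{j+1}/(\Lambda l)\},$$
and let $I_j\ge0$ be the largest integer with $w_j\Lambda^{I_j+1}\le\theta_{j+1}$. *Group $j$* consists of the triples
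$$v=\Lambda^rw_j,\qquad \omega=2^rB\theta_{j+1}/l,\qquad \lambda=(\Lambda/2)^r\theta_j,\qquad r=0,\dots,I_j. \tag{11}$$
Here $v$ sets the commanded speed and $\omega$ the bandwidth. The value $\lambda$ is the size of $\theta$ that justifies using them.

Number all triples $m=0,\dots,M$ in the lexicographic order of $(j,r)$. Put $\lambda_{M+1}=\theta_k$ and $V_m=4Av_m/g_m$. For $m$ in group $j$, (11) and the maximality of $I_j$ give
$$\lambda_m<\lambda_{m+1}\le\min\{\Lambda^2v_m,\theta_{j+1}\},\qquad \theta_{j+1}\le\omega_m,\qquad V_m/\omega_m\le\beta l. \tag{12}$$
Also $v_{m+1}\ge\Lambda v_m$ and $\omega_{m+1}\ge\omega_m$ for $m<M$. Between groups, the latter follows from $2^{I_j}\le\mu_j\le\mu_{j+1}$.

*Control law.* Time is divided into slots, and initially $m=0$. A slot that starts at $t_\circ$ with index $m$ has planned length $N/\omega_m$. It is split into equal sampling steps of length at most $\Delta$. Throughout the slot,
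$$\alpha_1=-V_m\ \text{ if }q_1(t_\circ)>y_d(t_\circ),\qquad \alpha_1=V_m\ \text{ otherwise}.$$
At each sampling instant the controller computes and holds
$$\alpha_i=-\gamma_i\omega_m(q_i-\alpha_{i-1}),\quad i=2,\dots,n,\qquad u=\alpha_n. \tag{13}$$
Put $\zeta_2=x_2-\alpha_1$ and $\zeta_i=x_i/\omega_m^{i-2}$ for $i\ge3$. Define $\hat\zeta$ in the same way from the readings. Then (13) reads $u=\omega_m^{n-1}H(\hat\zeta)$.

*Switching.* Let $G(s)=\max\{g_ms,g_Ms\}$, and let $\bar q_2$ be the held sample of $q_2$. At each sampling instant $t>0$, two tests precede (13).

(a) If $|\hat\zeta(t)|>\big(3Ke^{-\omega_m(t-t_\circ)}+\frac14\big)V_m$, increase $m$ by one.

(b) Increase $m$ by one as long as some earlier sampling instant $s$ and some sign satisfy
$$\pm\big(q_1(t)-q_1(s)\big)>2\delta+\int_s^t\big[G(\pm\bar q_2)+g_M+\lambda_{m+1}\big].$$

A new slot starts if $m$ has changed or the planned length has elapsed. If $m$ would exceed $M$, the controller stops and applies $u=0$.

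### B. Main results

***Theorem 2:*** Suppose that Assumption 1 and (9) hold, with $0<l\le1$, $0\le h\le l/4$ and $\delta=l/2+h$. Let $\varepsilon\in(0,1]$, and let $1\le\theta_0<\dots<\theta_k$ have nondecreasing ratios $\mu_j$. There is a sampled-data controller, complete on $\mathcal P(\theta_k)$, such that for $0\le J<k$ and $\theta_0\le\theta\le\theta_{J+1}$:

1) All signals are bounded, and $U(\theta)\le C\theta^n\Psi(\mu_J/l)$.

2) $E(\theta)\le\delta+(J+\varepsilon)l$.

The constant $C$ depends only on $n,g_m,g_M,L,X,Y,\varepsilon$. The sampling period also depends on $l$, $h$ and the $\theta_j$.

*Proof:* Replacing each $\mu_j$ by $\max\{\mu_j,\Lambda\}$ can only increase the $\theta_j$, and it multiplies $\Psi(\mu_j/l)$ by at most $\Lambda^n$. So assume $\mu_j\ge\Lambda$ and use the controller above.

Below, $o(1)$ denotes a quantity that tends to zero with $\Delta$ when the other design parameters are fixed, uniformly in time and over $\mathcal P(\theta_k)$. We take $\Delta$ small enough for the finitely many estimates in which it occurs.

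*Step 1: State bounds.* We show that in every slot, up to a possible stop, $|\zeta(t_\circ)|\le3V_m$ and
$$|\zeta(t)|\le\big(3Ke^{-\omega_m(t-t_\circ)}+\tfrac12\big)V_m. \tag{14}$$
While (14) holds,
$$|x_i|\le5KV_m\omega_m^{i-2}\ \ (2\le i\le n),\qquad |u|\le4K^2V_m\omega_m^{n-1}. \tag{15}$$
By (2), every state then changes by $o(1)$ in one step.

At a sampling instant where a slot starts or continues, (14) holds with $\frac38$ in place of $\frac12$. At the start this follows from $|\zeta(t_\circ)|\le3V_m$. Later it follows from test (a) and $\delta\le V_m/8$. Hence (14) persists through the next step.

It remains to check the starting values. In the first slot, $|\zeta(0)|\le X+V_0\le3V_0$. If a slot runs for its planned length, then $3Ke^{-N}\le\frac12$ gives $|x_i|\le2V_m\omega_m^{i-2}$ at its end. If the index rises to $m'$, then (15) and $V_{m'}\ge8KV_m$ give $|x_i|\le V_{m'}\omega_{m'}^{i-2}$. In both cases the next slot starts as required.

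*Step 2: The index is raised from $m$ only if $\theta>\lambda_{m+1}$.* Suppose $\theta\le\lambda_{m+1}$. In the time variable $\omega_m(t-t_\circ)$, the vector $\zeta$ solves the system of Lemma 2, with $\varphi_i=f_i/\omega_m^{i-1}$ and $|\nu|\le\delta+o(1)\le1$. By (2), (10), (12) and (15),
$$|\varphi_i|\le\theta+L\omega_m\sum_{j=2}^i\Big(\frac{5KV_m}{\omega_m}\Big)^{i/(j-1)}\le\Lambda^2v_m+5KnLV_m(5K\beta)^{1/(n-1)}\le\frac{V_m}{8K}.$$
Since also $1\le V_m/(8K)$, Lemma 2 gives
$$|\hat\zeta(t)|\le3Ke^{-\omega_m(t-t_\circ)}V_m+V_m/8+\delta,$$
so (a) does not fire. Next, $|\bar q_2-x_2|\le1$ gives
$$\pm\dot x_1\le G(\pm x_2)+\theta\le G(\pm\bar q_2)+g_M+\lambda_{m+1},$$
so (b) does not fire either.

Consequently $\lambda_m\le\theta$ at all times, and the index stays in groups $0,\dots,J$. The controller never stops, and by Peano's theorem and (15) every solution extends to $[0,\infty)$.

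Since $\Lambda\ge8$ and $n\ge2$, we have $2^{n-1}\Lambda\le(\Lambda/2)^n$. Also $w_j\le\theta_j(1+h\mu_j/l)$. For the triple $(j,r)$, (11) therefore gives
$$v\,\omega^{n-1}=B^{n-1}w_j(\theta_{j+1}/l)^{n-1}(2^{n-1}\Lambda)^r\le B^{n-1}\lambda^n\Psi(\mu_j/l).$$
With (15), this proves the input bound in 1).

Put $\Gamma=G(x_2)+2g_M$, and let $m(t)$ be the index selected at $t$. Once test (b) has finished, all sampling instants $s\le t$ satisfy
$$q_1(t)-q_1(s)\le2\delta+\int_s^t\Gamma+\lambda_{m(t)+1}(t-s). \tag{16}$$

*Step 3: Excursions are short.* Fix a sampling instant $t^*$ with $q_1(t^*)>y_d(t^*)$. Let $s^*$ be the last earlier one with $q_1\le y_d$. It exists because $q_1(0)=y_d(0)$.

Every slot that starts in $(s^*,t^*]$ has $\alpha_1=-V_m$. In such a slot, (14) gives
$$G(x_2)\le-g_mV_m/2+3Kg_MV_me^{-\omega_m(t-t_\circ)}.$$
By the choice of $N$ and since $2g_M\le g_mV_m/8$, the mean of $\Gamma$ over a full slot of this kind is at most $-g_mV_m/4=-Av_m$. In any slot, $\Gamma+Av_m\le6Kg_MV_m$.

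A subinterval of $[s^*,t^*]$ with length $\tau$ and constant index $m$ consists of such full slots and at most two other pieces, each of length at most $N/\omega_m$. On this subinterval,
$$\int\Gamma\le d_m-Av_m\tau,\qquad d_m:=QV_m/\omega_m\le\eta l/2. \tag{17}$$

Let $\tau_m$ be the time spent with index $m$ in $[s^*,t^*]$. Apply (16) and (17) to this period with its last step removed. The error $x_1-y_d$ grows during the period by at most
$$4\delta+d_m+o(1)-(Av_m-\lambda_{m+1}-Y)\tau_m\le4l-Av_m\tau_m/2.$$
The error is at most $\delta$ at $s^*$, and at least $-\delta$ at every sampling instant in $(s^*,t^*]$. Summing over the indices up to $m$ gives $Av_m\tau_m/2\le6l(m+1)$. Since $v_m\ge8^m$, we obtain $t^*-s^*\le16l/A$. Hence
$$q^*:=q_1(s^*)\le y_d(s^*)\le y_d(t^*)+\eta l. \tag{18}$$

*Step 4: Group $j$ stops a drift of size $\theta_{j+1}$ within one cell.* Let $s<t$ be sampling instants in $[s^*,t^*]$, and let $s^+$ be the successor of $s$. Suppose that at every sampling instant in $[s^+,t]$ we have $q_1\ge q_1(s)+l$ and the selected index lies in group $j$. We claim that
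$$\int_s^t(\Gamma+\theta_{j+1})\le3\eta l. \tag{19}$$

In this step, label the triples of the group by $r=0,\dots,I$, where $I=I_j$. Let $\tau_r$ be the time spent with triple $r$ in $[s^+,t]$, and put $S=\sum_{r<I}\tau_r$. The $d_r$ grow by the factor $\Lambda/2$, so $d_0+\dots+d_r\le2d_r$.

If $r<I$ and $\tau_r>0$, apply (16) and (17) from $s$ to the beginning of the last step in $[s^+,t]$ that uses triple $r$. This gives
$$-2h=l-2\delta\le2d_r-Av_r\tau_r+\lambda_{r+1}S+o(1).$$
By (10), (11) and the definition of $w_j$,
$$\frac{2d_r}{v_r}\le\frac{2^{-r}l}{\theta_{j+1}},\qquad \frac{h}{v_r}\le\frac{2^{-r}\Lambda l}{\theta_{j+1}},\qquad \frac{\lambda_{r+1}}{v_r}\le2^{-r}\frac\Lambda2.$$
Therefore
$$\tau_r\le2^{-r}\frac\Lambda A\Big(\frac{3l}{\theta_{j+1}}+\frac S2\Big)+o(1).$$
Summing over $r<I$ and using $\Lambda/A\le\frac12$ yields $\theta_{j+1}S\le12\Lambda l/A+o(1)\le\eta l$. Finally, (17) gives
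$$\int_s^t(\Gamma+\theta_{j+1})\le2d_I+\theta_{j+1}S+(\theta_{j+1}-Av_I)\tau_I+o(1).$$
Since $\theta_{j+1}\le\Lambda^2v_I\le Av_I$, (19) follows.

*Step 5: The tube.* We show that
$$x_1(t^*)\le q^*+Jl+\delta+3\eta l. \tag{20}$$
This is immediate if $q_1(t^*)\le q^*+Jl$. Otherwise, for $j=0,\dots,J$, let $s_j$ be the last sampling instant in $[s^*,t^*]$ with $q_1\le q^*+jl$. Consecutive readings differ by at most $2\delta+o(1)<2l$, hence by at most $l$. Thus $q_1(s_j)=q^*+jl$, and all sampled readings in $[s_j^+,t^*]$ are at least $q^*+(j+1)l$.

We claim that $m(s_j^+)$ lies in group $j$ or higher. This is clear for $j=0$. Suppose it holds for some $j<J$ but fails for $j+1$. Then the index lies in group $j$ throughout $[s_j^+,s_{j+1}^+]$. By (12), (16) and (19), applied on $[s_j,s_{j+1}^+]$,
$$l/2\le2l-2\delta\le3\eta l,$$
which contradicts $\eta\le\frac18$.

By the claim and Step 2, the index lies in group $J$ on $[s_J^+,t^*]$. Since $\dot x_1\le\Gamma+\theta_{J+1}$, (19) gives $x_1(t^*)\le x_1(s_J)+3\eta l$. This proves (20).

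By (18) and (20), the error at $t^*$ is at most $\delta+(J+4\eta)l$. At sampling instants with $q_1\le y_d$ it is at most $\delta$, and within a step it changes by $o(1)$. The bound from below is symmetric. This proves 2), and with it the boundedness of $x_1$. ∎

*Remark 2:* Within a group, the slots become shorter while the commanded displacements become longer. Without hysteresis, a very small displacement brings a weak plant back across the threshold it has just passed. With hysteresis, a displacement of order $h$ is needed before the reading responds. This is the origin of the second term of $\Psi$.

*Remark 3:* The proof applies to any bounded reference with $|\dot y_d|\le Y$ and $y_d(0)=q_1(0)$. Moreover, (2) is needed only for $x_1$ in a neighborhood of the range of the tube. As in [1], a bound $X$ can be taken from the initial readings.

## IV. The optimal overdesign factor

The number of thresholds $\delta,\delta+l,\dots$ lying below $p$ is
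$$k=\lceil(p-\delta)/l\rceil.$$
Let $\varepsilon\in(0,1]$ satisfy $p\ge\delta+(k-1+\varepsilon)l$. Thus $\varepsilon l$ is a margin between the last of these thresholds and the edge of the tube.

***Theorem 3:*** Under Assumptions 1 and 2, let $\delta<p\le1$ and $\Theta\ge2$. Put $\kappa=\min\{k,\log_2\Theta\}$ and $D=\kappa\,\Theta^{1/\kappa}$. Then
$$c\,D^{n-1}\Big(1+\frac hpD\Big)\le\mathcal R\le C\,D^{n-1}\Big(1+\frac hpD\Big), \tag{21}$$
where $c>0$ depends only on $n$, and $C$ only on $n,g_m,g_M,L,X,Y,\varepsilon$. In particular, for a fixed quantizer and tube, as $\Theta\to\infty$,
$$\mathcal R\asymp\Theta^{(n-1)/k}\ \text{ if }h=0,\qquad \mathcal R\asymp\Theta^{n/k}\ \text{ if }h>0.$$

*Proof:* Note that $kl/2\le p\le2kl$.

First let $k\le\log_2\Theta$. Take $\theta_j=\underline\theta\mu^j$ with $\mu=\Theta^{1/k}\ge2$. Since
$$\delta+(k-1+\varepsilon)l\le p\le\delta+kl,$$
part 1) of Theorem 1 and Theorem 2 with $J=k-1$ bound $\mathcal R$ from both sides by multiples of $p^{n-1}\Psi(\mu/l)$. As $D/(2p)\le\mu/l\le2D/p$, (21) follows.

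Now let $k>\log_2\Theta$. Then $D=2\log_2\Theta$ and $hD/p\le1$. The lower bound follows from part 2) of Theorem 1, applied with $\theta_0=\underline\theta$ and $\lfloor\log_2\Theta\rfloor\ge D/4$ ratios.

For the upper bound, use $\theta_0=\underline\theta$ and $k'=\lceil\log_2\Theta\rceil\le\min\{k,D\}$ ratios equal to 2. Put $l'=p/k'$.

- If $l'<3l$, Theorem 2 gives $E(\bar\theta)\le p$, and $\Psi(2/l)\le2(6k'/p)^{n-1}$.
- If $l'\ge3l$, round $q_1$ to the nearest point of $q_1(0)+l'\mathbb Z$. Then (9) holds with step $l'$ and hysteresis parameter $l'/4$. Theorem 2 with $\varepsilon=\frac14$ gives $E(\bar\theta)\le k'l'=p$ and $U(\theta)\le2C\theta^n(2k'/p)^{n-1}$.

In both cases $\mathcal R$ is at most a constant times $D^{n-1}$. ∎

*Remark 4:* Taking $\underline\theta=\theta$ and $\Theta=2$ shows that a peak of order $\theta^n/p^{n-1}$ suffices when $\theta$ is known. It is also necessary. For the chain of integrators with $f_1\equiv\theta$ and $x(0)=0$, we have $x_1(t)\ge\theta t-\|u\|_\infty t^n/n!$. Setting $t=2p/\theta$ gives $\|u\|_\infty\ge2^{-n}n!\,\theta^n/p^{n-1}$.

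*Remark 5:* With $\delta_M=2\delta$ and $\varepsilon_1\le l/2$, the tube in [1, Theorem 1] implies $|x_1-y_d|\le3\delta+\varepsilon_1\le\delta+2l$. By Theorem 1, any tuning or switching scheme with that guarantee has an overdesign factor of order at least $\Theta^{(n-1)/2}$.

The next result describes what remains possible when the a priori bound is absent or arbitrarily large.

***Corollary 1:*** Under Assumptions 1 and 2, fix the quantizer.

1) If a controller is complete on every $\mathcal P(\theta)$, then $E(\theta)\to\infty$. Moreover, it has a closed-loop solution with finite escape time on some plant (1) with $f_1$ locally Lipschitz, $f_2=\dots=f_n=0$ and all $g_i=1$.

2) Let $a>n$. Put $r=(a-1)/(n-1)$ if $h=0$, and $r=a/n$ if $h>0$. If a controller is complete on $\mathcal P(\bar\theta)$ and $U(\theta)\le C_0\theta^a$ on $[1,\bar\theta]$, then
$$E(\theta)\ge\frac{l}{\log r}\log\log\theta-C_1,\qquad 3\le\theta\le\bar\theta,$$
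where $C_1$ depends neither on $\bar\theta$ nor on the controller. Conversely, there are $C_0,C_1$ such that for every $\bar\theta$ some controller meets this input bound and has
$$E(\theta)\le\frac{l}{\log r}\log\log\theta+C_1,\qquad 3\le\theta\le\bar\theta.$$

*Proof:* 1) Run the induction in the proof of part 1) of Theorem 1 with $\theta_0=1$. The plant $P_j$ does not depend on $\theta_{j+1}$, so we may extend its solution before choosing $\theta_{j+1}$. The input is bounded on $[t_j,t_j+2]$. Choose $\theta_{j+1}\ge2\theta_j$ so large that $u_j$ exceeds this bound. As $T_j\le2$, Lemma 1 applies and the induction continues indefinitely. Hence $E(\theta_j)\ge\delta+jl$ for all $j$.

The resulting trajectory is a closed-loop solution for $f_1=\lim_jF_j$, which is locally Lipschitz. It escapes at the time $\lim_jt_j\le\sum_jT_j<\infty$.

2) Put $\bar n=n-1$ if $h=0$ and $\bar n=n$ otherwise. Then $\Psi(\mu/l)\asymp\mu^{\bar n}$ for $\mu\ge1$, and $r=1+(a-n)/\bar n$. Take $\theta_0=1$ and $\theta_{j+1}=b\theta_j^r$ with $b\ge2$. The ratios are nondecreasing, and
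$$\theta_j^n\Psi(\mu_j/l)\asymp b^{\bar n}\theta_j^a,\qquad \log\theta_j=\frac{r^j-1}{r-1}\log b.$$
Hence $j=\log\log\theta/\log r+O(1)$ whenever $\theta\ge3$ and $\theta_j\le\theta\le\theta_{j+1}$.

If $b$ is large in terms of $C_0$, the input bound excludes (8). Theorem 1 then gives $E(\theta_j)>\delta+jl$ whenever $j\ge1$ and $\theta_j\le\bar\theta$. Since $E$ is nondecreasing, the lower bound follows.

For the converse, take $b=2$, $\varepsilon=1$ and $\theta_k\ge\bar\theta$ in Theorem 2. For $\theta_j\le\theta\le\theta_{j+1}$ it gives $E(\theta)\le\delta+(j+1)l$ and $U(\theta)\le C_0\theta^n\theta_j^{a-n}\le C_0\theta^a$. ∎

## V. Example

The quantized example of [1] is
$$\dot x_1=x_1^2-\sin x_1+x_2,\qquad \dot x_2=x_1x_2^2+u,$$
with $l=0.1$ and $x(0)=(1,0)$. For $|x_1|\le2$ it satisfies (2) with $\theta=5$ and $L=2$. By Remark 3, Theorem 2 covers it for the tubes listed below.

For this order and step, let $\Theta=10^6$. Theorem 1 gives
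$$\mathcal R\ge\frac{p\mu}{80l}\Big(1+\frac{h\mu}{l}\Big),\qquad \mu=\Theta^{1/k}.$$
The table evaluates this worst-case lower bound over the plant class. It contains no simulated data.

| Tube radius $p$ | $k$ | $h=0$ | $h=0.01$ |
|---|---|---|---|
| 0.1 | 1 | $1.25\times10^4$ | $1.25\times10^9$ |
| 0.2 | 2 | 25 | 2525 |
| 0.3 | 3 | 3.75 | 41.25 |

## VI. Conclusion

For the plants (1)–(2) and a fixed quantizer and tube, the conservatism of quantized prescribed performance control can be reduced but not removed. The optimal overdesign factor has order $\Theta^{(n-1)/k}$ for a uniform quantizer and $\Theta^{n/k}$ with hysteresis $0<h\le l/4$. Refining the quantizer stops improving this order once about $\log_2\Theta$ thresholds lie on each side of the tube. The matching controller has large constants, and its sampling rate grows with the a priori bound. The optimal factor at a fixed sampling rate, or for nonlinearities growing faster than (2), is not determined here.
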